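# Stockpot: Decorrelated Kernel Expansions Below Loglinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fastfood produces $n$ random features of a $d$-dimensional input by stacking $n/d$ blocks, each of which pays for its own Hadamard transforms. We ask whether the blocks can share this work while the rows of the matrix stay nearly orthogonal. They can, once $n$ exceeds a fixed power of $d$. Our construction, Stockpot, takes $O(n+n\log d/\log\log n)$ operations, which is linear when $d$ is polylogarithmic in $n$. Its features are unbiased for the Gaussian kernel, with at most $1+3/d^2$ times the variance of independent sampling. Transposed, it gives a Johnson–Lindenstrauss map from $\mathbb R^n$ to $\mathbb R^d$ at the same cost for all $d\le n^{1/2-\gamma}$.

Any such saving costs accuracy. If $n\ge2d$ and every $s$ rows of a matrix are nearly orthonormal, then every linear circuit for it satisfies $\text{size}\times\text{rounding noise}=\Omega(n\log^2s)$, whatever its coefficients and memory. Fastfood attains this bound, so it is optimal at its own level of accuracy.

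## 1 Introduction

Random features replace a kernel by an explicit inner product. For the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2/2}$, Rahimi and Recht (2008) draw $V\in\mathbb R^{n\times d}$ with independent standard Gaussian entries and use

$$\hat k(x,x')=\frac1n\sum_{j=1}^n\cos\,[V(x-x')]_j. \tag{1}$$

The expensive step is the product $Vx$. Le, Sarlós and Smola (2014) reduce its cost from $O(nd)$ to $O(n\log d)$ by stacking independent blocks $HG\Pi HB$. Here $H$ is a Hadamard matrix, $\Pi$ a permutation, and $G$ and $B$ are diagonal with Gaussian and sign entries. The rows remain Gaussian and nearly orthogonal.

Stacking looks wasteful. One block already contains all the information in $x$, yet every later feature still costs $\log d$ operations. Cheap combinations of earlier features do not help directly, because they are strongly correlated with their ingredients. So must a new, decorrelated feature cost $\log d$ operations, however many have been computed before it? Le et al. also remark that a product with a random matrix should not need to be very accurate. Can accuracy be exchanged for speed?

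The two questions turn out to be linked. At Fastfood's level of rounding error, every block must be paid for in full. With slightly more error the blocks can share their transforms, and for large enough $n$ the logarithm disappears.

## 2 Related Work

We compare methods under the following conventions.

- Cost is the number of arithmetic operations on one dense vector, after the matrix has been drawn.
- The larger dimension is $n$ and the smaller is $d$, in dimension reduction as well.
- $H$ is normalized to be orthogonal, and $c,C$ denote positive constants.

**Structured Features.** Cherapanamjeri and Nelson (2022) prove uniform approximation bounds for Hadamard features. Mahabadi, Silwal and Wagner (2026) obtain nearly sub-Gaussian tails for Fastfood. Yu et al. (2016) lower the variance by making rows orthogonal, and we use their device of a random isometry with independent row lengths. All of these methods compute each block separately.

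**Fast Dimension Reduction.** Ailon and Liberty (2009) achieve $O(n\log d)$ operations for $d\le n^{1/2-\gamma}$. Recent constructions from Kac's walk and its relatives have an $n\log n$ term (Chiclana, 2026; Pillai, Smith and Vaikuntanathan, 2026). The mailman algorithm (Liberty and Zucker, 2009) applies a sign matrix in $O(n+nd/\log n)$ operations, which is linear only for $d=O(\log n)$.

We also recall a 2026 announcement by OpenAI of exact Fourier circuits of size $d(\log d)^{1-\delta}$, with a very small $\delta$. We have not checked it and do not use it. Such a saving would not by itself give linear size, and Remark 5 shows that any faster Hadamard transform also speeds up our method.

**Lower Bounds.** Morgenstern (1973) uses determinants to bound circuits with bounded coefficients. Fandina, Høgsgaard and Larsen (2023) obtain $\Omega(d\log d)$ for dimension reduction in this way, which is below the trivial bound $n$ for tall matrices. Ailon (2013, 2016) proves bounds for well-conditioned square transforms with an entropy potential. Our lower bound follows his approach. We truncate the potential so that it sees only sparse combinations of rows, and this makes the bound grow with $n$. The study of cost against stability goes back to Miller (1975).

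**Sharing Work by Coding.** A subset sum containing an item, minus the same sum without it, returns the item. This is local decoding of the Hadamard code. Braverman and He (2025) use locally decodable codes to beat routing in multicast networks, and our saving rests on the same principle. Our arrangement of the sums is a mod 2 homology cover of a graph of large girth, as in Arzhantseva, Guentner and Špakula (2012). Orthonormal bases indexed by binary forms come from the theory of Kerdock codes (Calderbank et al., 1997).

**Stockpot.** We pool several inputs, pass each pool through one long chain of small transforms, and recover outputs by subtraction along the way. The table compares the methods up to constants, using the definitions of Section 3.

| Method | Operations | Nearly orthonormal rows | Noise gain |
|---|---|---|---|
| Random Kitchen Sinks | $nd$ | $d/\log n$ | $1$ |
| Fastfood | $n\log d$ | at least $\sqrt{d/\log n}$ | $\log d$ |
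| Stockpot ($n\ge d^6$) | $n+n\log d/\log\log n$ | $d/\log n$ | at most $\log^3n$ in the pooled stage |
| Any circuit ($n\ge2d$) | $T$ | $s$ | at least $n\log^2s/T$ |

## 3 Circuits and Rounding

### 3.1 Linear Circuit Basics

A *linear circuit* for $V\in\mathbb R^{n\times d}$ is a directed acyclic graph with $d$ input nodes and $n$ separate output nodes. No wire enters an input or leaves an output. Each wire $e:f\to g$ has a real coefficient $\alpha_e$, and each non-input node holds the weighted sum of its predecessors. The *size* $T$ is the number of wires.

We attach two vectors to a node $g$. Its value on input $x$ is $\langle u_g,x\rangle$, and adding $1$ to this value changes the output by $w_g\in\mathbb R^n$. Thus

$$u_g=\sum_{e:f\to g}\alpha_eu_f\quad(g\text{ not an input}),\qquad w_f=\sum_{e:f\to g}\alpha_ew_g\quad(f\text{ not an output}). \tag{2}$$

Input $i$ has $u=e_i$ and $w=Ve_i$. Output $j$ has $u=V^\top e_j$ and $w=e_j$. The *noise gain* is

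$$\mathcal E=\|V\|_F^{-2}\Big[\sum_g\|u_g\|^2\|w_g\|^2+\sum_{e:f\to g}\alpha_e^2\|u_f\|^2\|w_g\|^2\Big]. \tag{3}$$

To interpret it, give every stored value and every product an independent relative error of mean zero and variance $\theta^2$. For an input with identity covariance, the relative mean squared output error is then $\theta^2\mathcal E$ to first order. Reversing all wires gives a circuit for $V^\top$ with the same $T$ and $\mathcal E$.

### 3.2 Decorrelated Rows

We call $V$ *$s$-decorrelated* if the Gram matrix of any $s$ or fewer rows is within $1/4$ of the identity in operator norm. This is the restricted isometry property of $V^\top$. It holds whenever all entries of $VV^\top-I$ are at most $1/(4s)$ in absolute value.

**Lemma 1 (Fastfood).** *Let $V$ stack $n/d$ independent blocks $HG\Pi HB$, with $\ln n\le d$. With probability at least $1-1/n$ it is $\lfloor c\sqrt{d/\ln n}\rfloor$-decorrelated. Its butterfly circuit has $T=O(n\log d)$ and $\mathcal E=O(\log d)$.*

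**Proof.** The Gram matrix of a block is $HG^2H$. Its entries have the form $d^{-1}\sum_i\pm G_{ii}^2$, and its mean is $I$. Rows from different blocks are independent $\mathcal N(0,I/d)$ vectors. By Bernstein's inequality, each entry of $VV^\top-I$ exceeds $C\sqrt{\ln n/d}$ in absolute value with probability at most $n^{-3}$. A union bound gives the first claim.

Consider a block $V_0$. A layer of nodes before $G$ has $\|u_g\|=1$ and $\sum\|w_g\|^2=\|V_0\|_F^2$. After $G$ the same holds with $u$ and $w$ exchanged. In an orthogonal layer of wires, the squared coefficients into or out of any node sum to one. Hence each of the $O(\log d)$ layers of nodes or wires, including $G$, contributes $\|V_0\|_F^2$ to the bracket in (3). The shared inputs contribute $\|V\|_F^2$. ∎

## 4 Generating Basis Functions

### 4.1 Commuting Hadamard Blocks

Let $b=4^M$ and index the coordinates of $\mathbb R^b$ by $(y,z)\in\mathbb F_2^M\times\mathbb F_2^M$. For $A\in\mathbb F_2^{M\times M}$ put

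$$U(A)=H\,\mathrm{diag}\big((-1)^{y^\top Az}\big)\,H .$$

**Lemma 2.** *$U(A)$ is symmetric and orthogonal, and $U(A+A')=U(A)U(A')$. If $A$ has rank $r$, each row of $U(A)$ has $4^r$ nonzero entries, all equal to $\pm2^{-r}$.*

**Proof.** The first claims follow from $H=H^\top=H^{-1}$. An entry whose indices differ by $(y_0,z_0)$ equals

$$\mathbf E_{y,z}(-1)^{y^\top Az+y^\top y_0+z^\top z_0}=\mathbf E_z\big[\mathbf 1\{Az=y_0\}(-1)^{z^\top z_0}\big].$$

The solutions of $Az=y_0$ form an empty set or a coset of density $2^{-r}$. So the entry is $0$ or $\pm2^{-r}$. The count follows because rows have unit length. ∎

Thus $U(A)$ is cheap when $A$ has low rank, while two bases $U(A)$ and $U(A')$ are decorrelated when $A+A'$ has high rank. We want to reach bases that are far apart while paying for only a few low-rank steps per basis.

### 4.2 Stockpot

Fix integers $N\ge2$, $M\ge1$ and $h\ge3$. The construction has two ingredients, chosen in Section 4.3.

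- **Steps** $A_1,\dots,A_{4N-1}$, each a sum of $2h$ binary matrices of rank at most one.
- **Pairs** $(p_i,q_i)$ for $i=1,\dots,N$, made of $2N$ distinct numbers in $\{0,\dots,4N-1\}$.

Put $P_t=A_1+\dots+A_t$, with $P_0=0$. For $\sigma\in\{0,1\}^N$ put $Q(\sigma)=\sum_i\sigma_i(P_{p_i}+P_{q_i})$, summed over $\mathbb F_2$. Let $W$ be the matrix that maps $\xi_1,\dots,\xi_N\in\mathbb R^b$ to all the vectors

$$U\big(Q(\sigma)+P_{p_i}\big)\,\xi_i,\qquad 1\le i\le N,\quad\sigma_i=0. \tag{4}$$

It has $m=Nb$ columns and $n=2^{N-1}m$ rows. We evaluate it as follows.

> **for** each $\sigma\in\{0,1\}^N$
> &emsp; $F_0(\sigma)\leftarrow U(Q(\sigma))\sum_j\sigma_j\xi_j$
> &emsp; **for** $t=1,\dots,4N-1$: $\ F_t(\sigma)\leftarrow U(A_t)F_{t-1}(\sigma)$
>
> **for** each $i$ and each $\sigma$ with $\sigma_i=0$
> &emsp; output $F_{q_i}(\sigma+e_i)-F_{p_i}(\sigma)$

**Lemma 3 (Computational Efficiency).** *This circuit computes $W$ with coefficients in $\{\pm1,\pm\frac12\}$, size $O(hn)$ and noise gain $O(hN^2)$.*

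**Proof.** By Lemma 2, $F_t(\sigma)=U(Q(\sigma)+P_t)\sum_j\sigma_j\xi_j$. Moreover,

$$Q(\sigma+e_i)+P_{q_i}=Q(\sigma)+P_{p_i}.$$

So the two terms of an output carry the same orthogonal matrix, and their pools differ by $\xi_i$. Their difference is (4).

Each $Q(\sigma)$ is a sum of fewer than $4N$ steps. Hence the chain for one $\sigma$ applies at most $16Nh$ factors of rank at most one, each with at most $4b$ wires. Forming the pool takes at most $Nb$ wires. The total is $O(2^NNhb)+2n=O(hn)$.

Every node has $\|u_g\|^2\le N$. Each chain is orthogonal and feeds $N$ distinct output vectors, so every non-input node has $\|w_g\|^2\le N$. Each wire and each non-input node therefore contributes at most $N^2$ to the bracket in (3). The inputs contribute $\|W\|_F^2=n$. ∎

### 4.3 Basic Properties

Each $\xi_i$ is expanded in $2^{N-1}$ orthonormal bases. Hence the rows $W_j$ are unit vectors and $W^\top W=(n/m)I$. Write $\rho_{jl}=\langle W_j,W_l\rangle$.

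**Theorem 4.** *The steps and pairs can be chosen so that, for every $j$,*

$$\max_{l\ne j}|\rho_{jl}|\le\mu,\qquad\sum_{l\ne j}\rho_{jl}^4\le\mu^2,\qquad\text{where }\ \mu=2^{N+1-M}+8(2N)^{2-h}.$$

A constant number of extra operations per output thus divides the second term of $\mu$ by $2N$. A butterfly layer gains only a constant factor.

**Proof.** Rows belonging to different $i$ are orthogonal. For the same $i$, the inner products between blocks $\sigma$ and $\sigma'$ are the entries of $U(Q(\sigma+\sigma'))$, with addition mod 2. By Lemma 2, both claims follow from

$$\sum_{\sigma\ne0}2^{-\operatorname{rank}Q(\sigma)}\le\mu. \tag{5}$$

**Choosing the Pairs.** Start from the path on $0,\dots,4N-1$ and add the pairs as chords, greedily as in Erdős and Sachs (1963). Let $a=\lfloor\log_22N\rfloor$. While there are fewer than $N$ chords, more than $2N$ vertices are unused. An unused vertex has degree at most two, and all degrees are at most three. So at most $2^a-1<2N$ vertices lie within distance $a-1$ of it, and we can join it to an unused vertex at distance at least $a$. Every cycle of the final graph has length at least $a+1$.

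There are at most $4N2^\ell\le2\cdot4^\ell$ cycles of length $\ell\ge a+1$. Therefore

$$\eta:=\sum_{\text{cycles }Z}2^{-h|Z|}\le2\sum_{\ell\ge a+1}2^{-(h-2)\ell}\le4(2N)^{2-h}\le1 .$$

Each chord closes a cycle with the path. Let $Z(\sigma)$ be the sum mod 2 of these cycles over all $i$ with $\sigma_i=1$. Its degrees are $0$ or $2$, so it is a disjoint union of cycles. It also determines $\sigma$. Thus

$$\sum_{\sigma\ne0}2^{-h|Z(\sigma)|}\le\prod_{\text{cycles }Z}\big(1+2^{-h|Z|}\big)-1\le e^\eta-1\le8(2N)^{2-h}. \tag{6}$$

**Choosing the Steps.** Let each $A_t$ be a sum of $2h$ outer products of uniform vectors in $\mathbb F_2^M$, all independent. Then $Q(\sigma)$ is the sum of $A_t$ over the path edges $\{t-1,t\}$ in $Z(\sigma)$. The chords are disjoint, so at least half the edges of $Z(\sigma)$ are path edges. Hence $Q(\sigma)=XY^\top$, where $X$ and $Y$ are independent uniform binary matrices with at least $h|Z(\sigma)|$ columns.

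Let $z\in\mathbb F_2^M$ be uniform. If $XY^\top z=0$, then $z=0$, or $Y^\top$ annihilates the nonzero vector $z$, or $X$ annihilates the nonzero vector $Y^\top z$. So

$$\mathbf E\,2^{-\operatorname{rank}Q(\sigma)}=\mathbf P[XY^\top z=0]\le2^{-M}+2^{-h|Z(\sigma)|}+2^{-M}.$$

Summing over $\sigma\ne0$ and using (6) gives (5) in expectation. Some choice of steps therefore satisfies it. ∎

A random choice achieves $2\mu$ with probability at least $1/2$, and this can be checked by computing $2^N$ binary ranks. From now on we take

$$h=2+\Big\lceil\frac{\ln16d}{\ln2N}\Big\rceil,\qquad\text{so that}\quad8(2N)^{2-h}\le\frac1{2d}. \tag{7}$$

**Remark 5 (Faster Transforms).** After a linear change of indices, $U(A)$ for $A$ of rank $r$ is block diagonal. Each block consists of two Hadamard transforms of order $4^r$ and a sign matrix. So if Hadamard transforms of order up to $16^h$ cost at most $\tau\ge1$ operations per entry, then $W$ costs $O(\tau n)$.

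### 4.4 Gaussian Features

Let $d\ge2$, $2^N\ge4d$ and $M=2N$. Then $n=N2^{5N-1}$ and $\mu\le1/d$. For large $d$, any requested number of features above $d^6$ can be rounded up to this form at the cost of a constant factor. Define

$$V=SWO. \tag{8}$$

Here $O$ is a uniformly random $m\times d$ matrix with orthonormal columns. The matrix $S$ is diagonal with independent $\chi_m$ entries, independent of $O$.

**Lemma 6.** *Every row of $V$ has law $\mathcal N(0,I_d)$, so (1) is unbiased. The product $Vx$ takes $O(n+n\log d/\log\log n)$ operations.*

**Proof.** The vector $O^\top W_j$ is distributed as $d$ coordinates of a uniform unit vector in $\mathbb R^m$. An independent $\chi_m$ length makes it Gaussian. The dense product $Ox$ uses $md\le n$ wires. The rest is Lemma 3, with (7) and $N=\Theta(\log n)$. ∎

### 4.5 Dimension Reduction

A random matrix $J$ is an *$(\epsilon,\delta)$-embedding* if $\mathbf P\big[\,|\|Jx\|^2-1|>\epsilon\,\big]\le\delta$ for every unit vector $x$.

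**Theorem 7.** *Fix $0<\gamma<1/2$. Let $0<\epsilon,\delta<1/2$ and $d=\lceil C\epsilon^{-2}\ln(1/\delta)\rceil\le n^{1/2-\gamma}$. There is an $(\epsilon,\delta)$-embedding from $\mathbb R^n$ to $\mathbb R^d$ with circuit size $O(n+n\log d/\log\log n)$. The constants depend only on $\gamma$.*

In particular, $O(n)$ operations per point suffice for $\exp(\mathrm{polylog}\,n)$ points and distortion $1/\mathrm{polylog}\,n$. We use two published results.

- **Krahmer and Ward (2011).** Suppose that $s\ge40\ln(4/\delta)$ and that any $s$ columns of a matrix have Gram matrix within $\epsilon/4$ of $I$. Then random column signs turn it into an $(\epsilon,\delta)$-embedding.
- **Ailon and Liberty (2009).** For fixed $\gamma>0$ and $C\epsilon^{-2}\ln(1/\delta)\le d\le D^{1/2-\gamma}$, there is an $(\epsilon,\delta)$-embedding from $\mathbb R^D$ to $\mathbb R^d$ using $O(D\log d)$ operations.

**Proof.** We may assume that $n$ is large. Take $N=\lceil\frac\gamma4\log_2n\rceil$ and the least $M$ for which $W$ has at least $n$ rows. It then has at most $4n$ rows and $m\le8n^{1-\gamma/4}$ columns. Also

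$$2^{N+1-M}\le C\sqrt N\,n^{3\gamma/8-1/2}\le\frac1{2d},$$

so $\mu\le1/d$. For $s=\lceil40\ln(8/\delta)\rceil$ this gives $s\mu\le\epsilon/12$, provided that the constant defining $d$ is large enough.

Pad $x$ with zeros, apply random signs, and apply $W^\top$. By the first result this is an $(\epsilon/3,\delta/2)$-embedding, and by Lemma 3 it costs $O(hn)$. Pad the image to a dimension $D=\Theta(n/\log n)$. Since $d\le D^{1/2-\gamma/2}$, the second result supplies another $(\epsilon/3,\delta/2)$-embedding at cost $O(n)$. Their composition has the stated properties. ∎

## 5 Analysis

We first show that the features (8) have the variance and the decorrelation of independent ones. We then prove the lower bound.

### 5.1 Low Variance

Let $v=x-x'$. One Gaussian feature $\psi_j=\cos[Vv]_j$ has variance $\nu=\frac12(1-e^{-\|v\|^2})^2$, so independent sampling gives $\nu/n$.

**Theorem 8.** *For the matrix (8) and all $x,x'$, we have $\operatorname{Var}\hat k(x,x')\le(1+3/d^2)\,\nu/n$.*

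**Proof.** Assume $v\ne0$. The vector $\omega=Ov/\|v\|$ is uniform on the unit sphere of $\mathbb R^m$. Given $\omega$, the features are independent, with means $f(\langle W_j,\omega\rangle)$ for a single even function $f$. Expand $f$ in the Legendre polynomials $L_{\ell,m}$, normalized by $L_{\ell,m}(1)=1$. The addition theorem gives, for $l\ne j$,

$$\operatorname{Cov}(\psi_j,\psi_l)=\sum_{\ell=2,4,\dots}a_\ell L_{\ell,m}(\rho_{jl}),\qquad a_\ell\ge0,\qquad\sum_\ell a_\ell=\operatorname{Var}f(\langle W_j,\omega\rangle)\le\nu .$$

**Degree Two.** We have $L_{2,m}(\rho)=(m\rho^2-1)/(m-1)$ and $\sum_l\rho_{jl}^2=n/m$. Hence $\sum_{l\ne j}L_{2,m}(\rho_{jl})=-1$, and this degree can only lower the variance.

**Higher Degrees.** Laplace's formula (Müller, 1966) states that $L_{\ell,m}(\rho)=\mathbf E\big(\rho+\mathrm i\zeta\sqrt{1-\rho^2}\big)^\ell$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The base has modulus at most one, and $\mathbf E\zeta^4=3/(m^2-1)$. So for $\ell\ge4$,

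$$|L_{\ell,m}(\rho)|\le\mathbf E(\rho^2+\zeta^2)^2\le2\rho^4+\frac6{m^2-1}.$$

By Theorem 4, the sum over $l\ne j$ is at most $2\mu^2+6n/(m^2-1)\le3/d^2$. Thus $\sum_l\operatorname{Cov}(\psi_j,\psi_l)\le(1+3/d^2)\nu$ for every $j$. ∎

### 5.2 Decorrelation

**Theorem 9.** *With probability at least $1-Ce^{-cd}$, the matrix (8) divided by $\sqrt d$ is $\lfloor cd/\ln n\rfloor$-decorrelated.*

**Proof.** Let $s=\lfloor cd/\ln n\rfloor$ and assume $s\ge1$. Any $s$ rows of $W$ have Gram matrix within $s\mu\le1/50$ of $I$.

For a fixed unit vector $y$, the variable $(m/d)\|O^\top y\|^2$ is within $1/100$ of $1$ except with probability $2e^{-c'd}$. The same holds for each $S_{jj}^2/m$. Apply this to $1/4$-nets of the unit spheres in all spans of $s$ rows of $W$. These nets contain at most $(9n)^s$ points, so the union bound succeeds when $c$ is small.

On this event, $\sqrt{m/d}\,O^\top$ preserves squared norms on each span to within $1/50$. The three errors together are less than $1/4$. ∎

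### 5.3 Speed Against Accuracy

**Theorem 10.** *Let $s\ge2$. Suppose that $V\in\mathbb R^{n\times d}$ is $s$-decorrelated with $n\ge2d$, or that $V$ is square and orthogonal with entries of absolute value at most $s^{-1/2}$. Then every linear circuit for $V$ satisfies*

$$T\,\mathcal E\ge c\,n\ln^2s .$$

The proof uses a truncated form of the map of Kalton and Peck (1979):

$$\Omega(w)_j=w_j\ln_+\frac{\sqrt s\,|w_j|}{\|w\|},\qquad\Omega(0)=0,$$

where $\ln_+=\max(\ln,0)$. It satisfies $\Omega(\alpha w)=\alpha\Omega(w)$ for all real $\alpha$, and $\Omega(w)$ has fewer than $s$ nonzero entries. It is also nearly additive. The first step of the next proof is Kalton and Peck's argument.

**Lemma 11.** *Let $V$ be $s$-decorrelated and $w=w_1+\dots+w_K$. Then*

$$\Big\|V^\top\Big(\Omega(w)-\sum_i\Omega(w_i)\Big)\Big\|\le C\sqrt K\Big(\|w\|^2+\sum_i\|w_i\|^2\Big)^{1/2}.$$

**Proof. Two Summands.** For vectors $y,z$, not both zero, put

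$$r_j=|y_j|+|z_j|,\qquad R=\|y\|+\|z\|,\qquad\lambda_j=\ln_+(\sqrt s\,r_j/R).$$

For each $x\in\{y,z,y+z\}$,

$$|\Omega(x)_j-\lambda_jx_j|\le|x_j|\ln\frac{r_j}{|x_j|}+|x_j|\ln\frac R{\|x\|}.$$

Since $t\ln(t'/t)\le t'/e$ and $\|r\|\le R$, this error vector has norm at most $2R/e$. The terms $\lambda_jx_j$ cancel in $\Delta=\Omega(y+z)-\Omega(y)-\Omega(z)$, so $\|\Delta\|\le6R/e$. Moreover, $\Delta$ splits into three disjointly supported $s$-sparse vectors. Hence

$$\|V^\top\Delta\|\le\sqrt{15/4}\,\|\Delta\|\le5(\|y\|+\|z\|). \tag{9}$$

**Many Summands.** Add zero vectors until $K$ is a power of two, which at most doubles it. Sum the vectors along a balanced binary tree, with the leaves in random order. Write $\beta^2=\sum_i\|w_i\|^2$. A partial sum $y$ of $t$ leaves satisfies

$$\mathbf E\|y\|^2\le\frac tK\beta^2+\frac{t^2}{K^2}\|w\|^2 .$$

The $K/t$ partial sums on that level therefore have expected total norm at most $\beta\sqrt{K/t}+\|w\|$. Apply (9) at every addition and sum over $t=1,2,4,\dots,K/2$. This gives the bound $C(\beta\sqrt K+\|w\|\log_2K)$, which implies the claim. ∎

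**Proof [Theorem 10].** Under either hypothesis $V$ is $s$-decorrelated, so $\frac34n\le\|V\|_F^2\le\frac54n$. Assign to each node the potential $\Phi_g=\langle\Omega(w_g),Vu_g\rangle$, and put $\lambda=\frac12\ln s$.

**Inputs and Outputs.** Since $\Omega(e_j)=\lambda e_j$, the outputs have total potential $\lambda\|V\|_F^2$. Input $i$ has potential $\langle\Omega(Ve_i),Ve_i\rangle$. This is at most $\lambda$ times the sum of squares of fewer than $s$ entries of $Ve_i$, and hence at most $\frac54\lambda$. Under the second hypothesis it is zero. In both cases

$$\sum_{\text{outputs}}\Phi_g-\sum_{\text{inputs}}\Phi_g\ge\frac{\lambda n}8. \tag{10}$$

**Interior.** Homogeneity of $\Omega$ and the first identity in (2) give

$$\sum_{g\text{ not an input}}\Phi_g=\sum_{\text{wires }e:f\to g}\langle\Omega(\alpha_ew_g),Vu_f\rangle .$$

Subtracting the potentials of all non-output nodes shows that the left side of (10) equals

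$$\sum_{f\text{ not an output}}\Big\langle V^\top\Big(\sum_{e:f\to g}\Omega(\alpha_ew_g)-\Omega(w_f)\Big),\,u_f\Big\rangle .$$

Let $K_f$ be the number of wires leaving $f$. By Lemma 11 and the second identity in (2), this sum is at most

$$C\sum_f\sqrt{K_f}\,\|u_f\|\Big(\|w_f\|^2+\sum_{e:f\to g}\alpha_e^2\|w_g\|^2\Big)^{1/2}\le C\sqrt{T\mathcal E}\,\|V\|_F .$$

The last step is the Cauchy–Schwarz inequality with $\sum_fK_f=T$. Comparing with (10) completes the proof. ∎

Together with Lemma 1, this determines the cost of Fastfood at its own accuracy.

**Corollary 12.** *Let $d$ be large and $2d\le n\le e^{\sqrt d}$. With probability at least $1-1/n$, the least value of $T\mathcal E$ over all circuits for the Fastfood matrix is $\Theta(n\log^2d)$. In particular, every circuit for it with noise gain $O(\log d)$ has size $\Omega(n\log d)$.*

The lower bound uses only that the matrix is $d^{\Omega(1)}$-decorrelated. For $n$ near $e^{\sqrt d}$, Stockpot has this property and size $O(n)$. The dependence on noise in Theorem 10 therefore cannot be removed.

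**Corollary 13.** *Let $J$ be an $(\epsilon,\delta)$-embedding of $\mathbb R^n$ into at most $n/2$ dimensions, with $\epsilon\le1/16$ and $\delta\le(9n)^{-3}$. With probability at least $1/2$, every circuit for $J$ satisfies*

$$T\,\mathcal E\ge c\,n\ln^2\frac{\ln(1/\delta)}{\epsilon\ln n}.$$

**Proof.** Let $t=\lfloor\ln(1/\delta)/(3\ln9n)\rfloor\ge1$. Take a union bound over $1/4$-nets of the $2t$-sparse unit vectors, which have at most $(9n)^{2t}$ points in total. With probability at least $1/2$, any $2t$ columns of $J$ have Gram matrix within $2\epsilon$ of $I$.

Let $q=\lf\!1/(8\epsilon)\rfloor\ge2$, and split any $qt$ columns into $q$ groups of $t$. Each of the $q^2$ blocks of their Gram matrix minus $I$ has norm at most $2\epsilon$. The whole matrix therefore has norm at most $2\epsilon q\le1/4$. Apply Theorem 10 to $J^\top$ with $s=qt$. ∎

## 6 Summary

Stacked Hadamard blocks can share their transforms. This gives unbiased, decorrelated Gaussian kernel features, as well as Johnson–Lindenstrauss maps, in $O(n+n\log d/\log\log n)$ operations. The pooled stage has noise gain $O(\log^3n)$, which corresponds to $O(\log\log n)$ bits of accuracy. Some loss is unavoidable, because Fastfood already minimizes the product of size and noise.

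The results are asymptotic, and we claim no practical speedup. The lower bound concerns matrices with nearly orthogonal rows, so it does not cover every feature map of small variance. A gap also remains. A speedup by a factor $t$ requires the noise to grow at least linearly in $t$, whereas in our construction it grows exponentially. We do not know whether linear size is possible when $n$ is polynomial in $d$.
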